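\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{applem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Rate--Distortion Function of Gaussian Linear Inverse Problems\\ with Column-Wise Partitioning over Many Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the columns of a measurement matrix are divided among processors, the accuracy of the reconstruction depends on how many bits the processors exchange. We determine this trade-off exactly for an i.i.d.\ Gaussian matrix in $P$ equal blocks, a bounded i.i.d.\ signal and Gaussian noise, in the proportional limit followed by $P\to\infty$. The least rate per measurement and per processor is the value of a one-dimensional convex variational problem built from the state evolution (SE) of approximate message passing (AMP). A damped and quantized form of column-wise multiprocessor AMP attains this rate. The converse covers all interactive protocols, with any number of rounds and unlimited local computation. The formula shows that ({\em i}) for target errors slightly above the limiting error of AMP, the optimal rate in nats is half the time that the continuous-time SE takes to reach the target, and ({\em ii}) at low rates, if the first SE step more than halves the effective noise, it is strictly better to spend the bits unequally across the measurements.
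\end{abstract}

\section{Introduction}

A basic task in signal processing and statistics is to recover $x\in\R^N$ from $y=Ax+w\in\R^n$. The columns of $A$ may have different owners, or be too numerous for one machine. The system then takes the form
\begin{equation}\label{eq:sys}
y=\sum_{p=1}^P A_px_p+w,
\end{equation}
where Processor $p$ knows $y$ and $A_p$ and wants to estimate $x_p$.

Ma, Lu and Baron~\cite{MLB} adapted approximate message passing (AMP)~\cite{DMM,BM} to \eqref{eq:sys}. Their column-wise multiprocessor AMP (C-MP-AMP) obeys a state evolution (SE) and matches centralized AMP, with real vectors exchanged at infinite precision. Quantized messages have been studied for row-wise partitions by Han {\em et al.}~\cite{Han} and Zhu {\em et al.}~\cite{ZBB}. They optimize the coding rates within one family of algorithms, assuming a lossy SE, and give no converse for other protocols.

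Lower bounds for general protocols typically determine the communication up to constant or logarithmic factors~\cite{ZDJW,BGMNW}. For column-wise partitions, Chen and Zhang~\cite{CZ} recently found the minimax order $Pn\log n$ in a sparse regime where the error vanishes. Sharp optimality of AMP is known within restricted classes, such as first-order methods with a fixed number of iterations~\cite{CMW}. Exact rates are known in the quadratic Gaussian CEO problem~\cite{Oohama}, where the encoders do not interact and have conditionally independent observations. In \eqref{eq:sys}, however, the vectors $A_px_p$ are negatively correlated given $y$, and it is their sum that matters. For such sources, lattice codes can beat random codes~\cite{KP}. Moreover, no processor knows $A_px_p$, and what it has to describe depends on what it has heard.

We find the exact rate--distortion function of \eqref{eq:sys} over all interactive protocols, for Gaussian $A$ and $w$ and a bounded i.i.d.\ signal, as $n\to\infty$ and then $P\to\infty$. The converse extracts an SE from an arbitrary protocol. It shows that the part of $Ax$ that has not been communicated harms the estimates as much as Gaussian noise with a certain covariance, that this covariance can only shrink, and that shrinking it costs at least as many bits as Gaussian quantization does.

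Section~\ref{sec:algo} presents the algorithm and the main result (Theorem~\ref{thm:main}). Section~\ref{sec:proof} proves the theorem from a main lemma (Lemma~\ref{lem:main}), which Section~\ref{sec:mainlem} establishes. Auxiliary lemmas are in the appendices.

\section{Quantized Column-Wise AMP and State Evolution}\label{sec:algo}

\subsection{Model and Review of AMP}\label{sec:model}

The entries of $A$ are i.i.d.\ $\mc N(0,1/n)$, and those of $w$ are i.i.d.\ $\mc N(0,\sigma^2)$ with $\sigma>0$. The entries of $x$ are i.i.d.\ copies of a bounded, non-constant random variable $X$. These three objects are independent. Every block has $N_p=N/P$ columns, and $n/N\to\delta\in(0,\infty)$. For a standard normal $Z$ independent of $X$, let
\[
\mmse(\lambda)=\E\big(X-\E[X\,|\,\lambda X+\sqrt\lambda Z]\big)^2,\qquad F(\lambda)=\sigma^2+\delta^{-1}\mmse(\lambda).
\]
The function $F$ is smooth, Lipschitz and strictly decreasing. Put $a_0=\sigma^2+\delta^{-1}\E X^2$ and $\lambda_0=1/a_0$. With conditional mean denoisers, the effective noise variance of AMP follows $a_{k+1}=F(1/a_k)$~\cite{BM}. It decreases to $1/\lambda_*$, where $\lambda_*>\lambda_0$ is the smallest root of $\lambda F(\lambda)=1$. The limiting error of AMP is $D_*=\mmse(\lambda_*)$.

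In a {\em protocol}, the processors send bits one at a time to a fusion center, which relays them to everyone for free. Shared and private randomness are allowed. The next speaker is determined by $y$, the shared randomness and the earlier bits. The bits sent by Processor $p$, and its final output $\hat x_p$, are arbitrary measurable functions of what it knows. Let $R_P(D)$ be the infimum of all $R$ for which there are protocols that always use at most $nPR$ nats in total (one bit is $\log2$ nats) and satisfy
\[
\Pr\big(|\hat x-x|^2/N>D+\e\big)\to0\quad\text{as }n\to\infty,\text{ for every }\e>0 .
\]

\subsection{Quantized C-MP-AMP}

A {\em schedule} is a finite sequence of step functions $r_1,\dots,r_{\hat k}:[0,1]\to[0,\infty)$. In iteration $k$, each processor spends $r_k(i/n)$ nats on row $i$. The {\em rate} of the schedule is $\sum_k\int r_k$. Its SE starts from $a_0(u)\equiv a_0$ and reads
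\begin{equation}\label{eq:SE}
\lambda_k=\int_0^1\frac{du}{a_k(u)},\qquad a_{k+1}=(1-\theta_{k+1})a_k+\theta_{k+1}F(\lambda_k),\qquad \theta_k=1-e^{-2r_k}.
\end{equation}
By induction, $F(\lambda_k)<a_{k+1}\le a_k$. Define
\[
\eta_k(s)=\E[X\,|\,\lambda_kX+\sqrt{\lambda_k}Z=s],\qquad \beta_{kl}=\int_0^1\frac{\theta_{l+1}}{a_k}\prod_{j=l+2}^k(1-\theta_j)\,du .
\]
In Algorithm~\ref{algo}, functions of $u$ act entrywise on $\R^n$, with $u=i/n$. Setting $\theta_k\equiv1$ gives C-MP-AMP with one inner iteration.

\begin{algorithm}
\caption{Quantized C-MP-AMP}\label{algo}
\textbf{Initialization:} $\hat z_p^0=0$ for all $p$.\\
\textbf{for} $k=0:\hat k$, at Processor $p$:\\
\hspace*{1.5em}$q^k=(y-\sum_{p'}\hat z_{p'}^k)/a_k$\\
\hspace*{1.5em}$x_p^k=\eta_k\big(A_p^*q^k+\sum_{l<k}\beta_{kl}x_p^l\big)$\\
\hspace*{1.5em}$b_p^k=A_px_p^k-(\delta P)^{-1}\mmse(\lambda_k)\,q^k$\\
\hspace*{1.5em}if $k<\hat k$, convey $\hat z_p^{k+1}=\hat z_p^k+\theta_{k+1}(b_p^k-\hat z_p^k)+\mc N\big(0,\theta_{k+1}(1-\theta_{k+1})(a_k-F(\lambda_k))/P\big)$.\\
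\textbf{Output from Processor $p$:} $x_p^{\hat k}$.
\end{algorithm}

The noise in the last step is produced by a random vector quantizer, described in the proof of Lemma~\ref{lem:ach}.

\subsection{Performance Guarantee and Converse}

For $\lambda\in[\lambda_0,\lambda_*)$, call a continuous function $L$ on $[\lambda_0,\lambda]$ {\em admissible} if it is convex, $L(\lambda_0)=\lambda_0$, $L'\ge1$ and $LF<1$. Define
\begin{equation}\label{eq:R}
\mc R(\lambda)=\inf_{L\text{ admissible}}\ \frac12\int_{\lambda_0}^{\lambda}\frac{d\mu}{L(\mu)\,\big(1-L(\mu)F(\mu)\big)} .
\end{equation}

\begin{thm}\label{thm:main}
Assume the model of Section~\ref{sec:model}, and let $D=\mmse(\lambda)$ with $\lambda\in[\lambda_0,\lambda_*)$. Then Algorithm~\ref{algo} gives $R_P(D)\le\mc R(\lambda)$ for every $P$, and
\[
\lim_{P\to\infty}R_P(D)=\mc R(\lambda).
\]
If $D\ge\mmse(\lambda_0)$, then $R_P(D)=0$. If $D\le D_*$, then $R_P(D)\to\infty$ as $P\to\infty$.
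\end{thm}

{\em Remark 1: Near $D_*$, the optimal rate is half the duration of a continuous-time SE.} The integrand in \eqref{eq:R} is convex in $L$, and for admissible $L$ the function $L(\mu)-\mu$ is a nonnegative mixture of the functions $(\mu-\kappa)_+$. Hence $L(\mu)=\mu$ is optimal if and only if
\begin{equation}\label{eq:KKT}
\int_\kappa^\lambda(\mu-\kappa)\frac{2\mu F(\mu)-1}{\mu^2(1-\mu F(\mu))^2}\,d\mu\ge0\quad\text{for all }\kappa\in[\lambda_0,\lambda].
\end{equation}
This holds for every $\lambda$ if $\sigma^2\ge\delta^{-1}\E X^2$, since then $\mu F(\mu)\ge1/2$. In every model it holds for $\lambda$ close enough to $\lambda_*$, where the fraction is positive and not integrable. Under \eqref{eq:KKT},
\begin{equation}\label{eq:closed}
\mc R(\lambda)=\frac12\int_{1/\lambda}^{a_0}\frac{da}{a-\sigma^2-\delta^{-1}\mmse(1/a)} .
\end{equation}
This is half the time that the flow $\dot a=F(1/a)-a$ needs to go from $a_0$ to $1/\lambda$.

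{\em Remark 2: At a stable fixed point, the optimal excess error decays exponentially in the rate.} Let $\vartheta$ be the slope of $a\mapsto F(1/a)$ at $1/\lambda_*$. If $\vartheta<1$, then \eqref{eq:closed} gives
\[
\lim_{P\to\infty}R_P(D)=\frac{1}{2(1-\vartheta)}\log\frac1{D-D_*}+O(1)\quad\text{as }D\downarrow D_* .
\]
For comparison, the row-wise scheme of \cite{ZBB} has cost $O(\log^2(1/(D-D_*)))$.

{\em Remark 3: At low rates it can pay to abandon measurements.} In \eqref{eq:R}, $1/L'(\mu)$ is the fraction of rows still being refined when $\lambda_k=\mu$. If $F(\lambda_0)<a_0/2$, then \eqref{eq:KKT} fails for $\lambda$ slightly above $\lambda_0$. Schedules that treat all rows alike are then strictly suboptimal, although the rows are exchangeable.

{\em Remark 4: The converse concerns the limit of many processors.} We do not determine $R_P(D)$ for fixed $P$. It can be smaller than $\mc R(\lambda)$, as the case $P=1$ shows.

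\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Proof Notations}

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2=(\E|Y|^2)^{1/2}$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Mutual information is $I$, differential entropy is $\mathsf h$, and the identity matrix is $\Id$. Unless stated otherwise, $G$ with any decoration is a fresh standard Gaussian vector. Set
\[
z_p=A_px_p,\qquad \zeta_p=\sqrt P\,z_p,\qquad \Phi(K)=\tr K+\log\det(\Id+K).
\]
Constants $C$ depend only on the model and on the rate $R$ fixed below, and subscripts show further dependence. A quantity is $o(1)$ if it vanishes as $n\to\infty$ and then $P\to\infty$, with the other parameters fixed. It is $o_n(1)$ if it tends to zero in probability for fixed $P$.

\subsection{Rate Schedules}

\begin{lem}\label{lem:ach}
For every schedule and every $P$, we have $R_P(\mmse(\lambda_{\hat k}))\le\sum_k\int r_k$.
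\end{lem}
\begin{proof}
Discard steps with $\int r_k=0$. We use the SE theorem for Gaussian AMP with Lipschitz vector-valued updates, memory and side information~\cite{JM,CMW}, for the $N\times P$ iterate whose columns are the $x_p^k$ padded with zeros. It gives the following limits of the empirical distributions, with convergence of second moments.

On the rows, $(z_p,b_p^0,b_p^1,\dots)$ tends to a centered Gaussian vector $(Z_p,B_p^0,B_p^1,\dots)$. Its covariance is $(\delta P)^{-1}$ times the second moment matrix of $(X,X^0,X^1,\dots)$, and it is independent across $p$ and of $u$ and the noises. The variables $Q^k$ and $\hat Z_p^k$ are formed from these as in Algorithm~\ref{algo}. On the columns, $X^k=\eta_k(\lambda_kX+N^k)$, where $(N^k)$ is centered Gaussian, independent of $X$, with $\E N^kN^l=\E Q^kQ^l$. Here we used $\E[\partial Q^k/\partial Z_p]=\lambda_k$. The Onsager terms are the required ones because $\E[\partial Q^k/\partial B_p^l]=-\beta_{kl}$ and, by the induction below, $\E\eta_k'=\mmse(\lambda_k)$.

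We claim that, given $u$, the error $Z_p-\hat Z_p^k$ has variance $(a_k-\sigma^2)/P$ and is independent of $\hat Z_p^0,\dots,\hat Z_p^k$. This holds for $k=0$. If it holds up to $k$, then $\E Q^lQ^{l'}=\lambda_{\min(l,l')}$ for $l,l'\le k$, so $X^0,\dots,X^k,X$ is a martingale. Hence $Z_p-B_p^k$ has variance $(F(\lambda_k)-\sigma^2)/P$ and is independent of $B_p^0,\dots,B_p^k$. It follows that $B_p^k-\hat Z_p^k$ has variance $(a_k-F(\lambda_k))/P$ and is independent of $\hat Z_p^0,\dots,\hat Z_p^k$. The update is the Gaussian test channel that multiplies this variance by $1-\theta_{k+1}$, which gives the claim for $k+1$. In particular, the output error tends to $\mmse(\lambda_{\hat k})$.

The update is conveyed by rejection sampling, as in \cite{HJMR}. Use a shared i.i.d.\ codebook with law $\mc N(0,\theta_{k+1}(a_k-F(\lambda_k))/P)$. By the SE, the log-likelihood ratio of the desired increment $\hat z_p^{k+1}-\hat z_p^k$ with respect to this law is $n(\int r_{k+1}+o_n(1))$. Accept each codeword with probability equal to its likelihood ratio times $e^{-n(\int r_{k+1}+\e)}$, capped at one. The first accepted codeword has the desired law up to vanishing total variation. With probability tending to one, its index fits in $n(\int r_{k+1}+2\e)$ nats.
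\end{proof}

\begin{lem}\label{lem:sched}
For $\lambda\in[\lambda_0,\lambda_*)$, the infimum of the rates of schedules with $\lambda_{\hat k}\ge\lambda$ is $\mc R(\lambda)$. The function $\mc R$ is continuous and tends to infinity at $\lambda_*$.
\end{lem}
\begin{proof}
Let $\ell_k=1/a_k$ and $\psi(\ell,\mu)=1/(\ell(1-\ell F(\mu)))$. By \eqref{eq:SE},
\[
2r_k(u)=\int_{\ell_{k-1}(u)}^{\ell_k(u)}\psi(\ell,\lambda_{k-1})\,d\ell .
\]
The region $\{(u,\ell):\ell_{k-1}(u)<\ell\le\ell_k(u)\}$ has area $\lambda_k-\lambda_{k-1}$. Give its points a label $\mu$ that is uniform on $[\lambda_{k-1},\lambda_k]$. As $F$ decreases, twice the rate is at least the integral of $\psi(\ell,\mu)$ over all the regions. The $\mu$-marginal is Lebesgue measure on $[\lambda_0,\lambda_{\hat k}]$. The $\ell$-marginal has density $|\{u:\ell_{\hat k}(u)\ge\ell\}|$ on $\ell>\lambda_0$, which is nonincreasing and at most one.

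Now $\psi=\ell^{-1}+\sum_{i\ge1}\ell^{i-1}F(\mu)^i$. By the rearrangement inequality, the increasing coupling $\ell=L(\mu)$ of these marginals minimizes the integral of each term, and also the essential supremum of $\ell F(\mu)$. This $L$ is admissible, so the rate is at least $\mc R(\lambda)$.

Conversely, take an admissible $L$ and a fine grid $(\mu_k)$ of $[\lambda_0,\lambda]$. The numbers $u_k=(\mu_k-\mu_{k-1})/(L(\mu_k)-L(\mu_{k-1}))$ are nonincreasing and at most one. In step $k$, raise $\ell$ from $L(\mu_{k-1})$ to $L(\mu_k)$ on $[0,u_k]$. Then $\lambda_k=\mu_k$, and the rate tends to the objective in \eqref{eq:R} as the grid is refined.

For continuity, choose $\e>0$ with $(1+2\e)\mu F(\mu)<1$ on $[\lambda_0,\lambda]$. If a schedule ends at $\lambda'<\lambda$, the rows with $\ell_{\hat k}\le(1+\e)\lambda'$ have measure at least $\e/(1+\e)$. Raising them by up to $\e\lambda'$ has bounded cost per unit, so $\mc R$ is locally Lipschitz. Finally, the integrand in \eqref{eq:R} is at least $\sigma^2/(1-\mu F(\mu))$, which is not integrable at $\lambda_*$.
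\end{proof}

\subsection{The Augmented Protocol}

For the converse, fix $\lambda\in(\lambda_0,\lambda_*)$, $D<\mmse(\lambda)$ and $R$ such that $R_P(D)<R$ for infinitely many $P$. We work along these $P$. By fixing their randomness, we may take the protocols to be deterministic, and by clipping we may take their outputs to be bounded. Fix $\gamma\in(0,1)$ and $\Lambda>1$, and set
\[
J=\lceil\lambda/\gamma\rceil,\qquad \mu_j=j\lambda/J,\qquad v_0=\delta^{-1}\E X^2,\qquad v_j=\delta^{-1}\mmse(\mu_j)\quad(1\le j\le J).
\]

\textbf{Checkpoints.} Cut the transcript into $\bar k=\lceil\log P\rceil$ pieces of at most $nPR/\bar k+1$ nats each, and let $\Pi_k$ consist of the first $k$ pieces. Following the pinning method of \cite{Mon,Eldan}, introduce the observations $\xi_p=\sqrt t\,x_p+G_p$ and $O_s=sw+W_s$, where $W$ is an independent Brownian motion. Let $U_p=(A_p,x_p,\xi_p)$, $U=(U_p)_p$, and
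\[
m_{p,k}=\E[x_p\,|\,y,\Pi_k,A_p,\xi_p],\qquad \hat w_{p,k}=\E[w\,|\,y,\Pi_k,U_p,O_t],\qquad 0\le k\le\bar k.
\]
The mean squared error of each of these estimators has derivative $-\E\|\Cov\|_F^2$ in $t$, where $\Cov$ is the corresponding conditional covariance. We can therefore fix $t\in(0,n^{-1/2}]$ such that all of these covariances satisfy
\begin{equation}\label{eq:pin}
\E\|\Cov\|_F^2\le C_Pn^{3/2}.
\end{equation}
Thus each estimation error has inner product $n\,o_n(1)$ with any vector of norm $O(\sqrt n)$ that is known to the estimator. In particular,
\begin{equation}\label{eq:pyth}
|w-\hat w_{p,k}|^2/n=\sigma^2-|\hat w_{p,k}|^2/n+o_n(1),
\end{equation}
and $|x_p-m_{p,\bar k}|^2\le|x_p-\hat x_p|^2+n\,o_n(1)$.

\textbf{Extra messages.} For the analysis, let Processor $p$ know $U_p$ and send two kinds of extra messages. The original protocol ignores them.

First, at each checkpoint $k$, it announces the indices $j\ge1$ for which $|x_p-m_{p,k}|^2/N_p<\mmse(\mu_j)$. The list $\omega$ of all announcements has entropy bounded in $n$. Let $k_j$ be the first checkpoint at which $j$ is announced, and let $p_j^*$ be the first processor to announce it. With probability tending to one as $n\to\infty$, every $j$ is announced. For a $j$ that is not, put $k_j=\bar k$ and $p_j^*=1$.

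Second, after the announcements at $k_j$ there is a round $j$, with ties taken in increasing order of $j$. Let $\mc F_j^-$ be generated by $y$ and all messages before this round. Each processor sends the output $T_{p,j}$ of the channel of Lemma~\ref{lem:reg}, built for the law of $\zeta_p$ given $\mc F_j^-$. Define
\[
\mc G_{p,j}=\sigma(\mc F_j^-,T_{p,j}),\quad \mc F_j=\sigma(\mc F_j^-,(T_{p,j})_p),\quad K_{p,j}=\Cov(\zeta_p|\mc G_{p,j}),\quad K_j=\frac1P\sum_pK_{p,j},
\]
and $\mc F_0=\sigma(y)$, $K_0=v_0\Id$, $k_0=0$. By Lemma~\ref{lem:reg}, $K_{p,j}\preceq\Lambda\Id$. Each $T_{p,j}$ carries at most $Cn/\Lambda$ nats about $U$. This remains true given the later original messages and $\omega$, since $T_{p,j}$ is independent of them given $(\zeta_p,\mc F_j^-)$.

\textbf{Structure of the posterior.} Every message depends on $y$, the past and one $U_p$. So if $\mc F$ is generated by $y$ and the messages up to some stage of either protocol, the law of $U$ given $\mc F$ is proportional to
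\begin{equation}\label{eq:gibbs}
\exp\Big(-\frac1{2\sigma^2}\Big|y-\sum_pz_p\Big|^2\Big)\prod_p\nu_p(dU_p),
\end{equation}
with $\mc F$-measurable measures $\nu_p$. Public discussion cannot increase conditional mutual information~\cite{AC}, so
\begin{equation}\label{eq:weak}
I(U_p;U_{-p}|\mc F)\le I(U_p;U_{-p}|y)\le I(U_p;y|U_{-p})\le Cn/P .
\end{equation}
This includes $\mc F=\mc G_{p,j}$, because the messages of a round can be sent in any order. By Lemmas~\ref{lem:stab} and~\ref{lem:reg}, for any $\mc H\supseteq\mc G_{p,j}$,
\begin{equation}\label{eq:stab}
I(\zeta_p;\mc H|\mc G_{p,j})=o(n)\quad\Longrightarrow\quad\E\|\Cov(\zeta_p|\mc H)-K_{p,j}\|_*=o(n).
\end{equation}
By \eqref{eq:weak}, this applies to $\mc H=\mc F_j$.

\subsection{Main Lemma}

\begin{lem}\label{lem:main}
The following hold for $1\le j\le J$.
\begin{enumerate}
\item[(a)] $\E\big(\mu_j-\frac1n\tr(\sigma^2\Id+K_j)^{-1}\big)_+=o(1)$.
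\item[(b)] $K_j\preceq K_{j-1}+\Xi_j$ for a symmetric matrix $\Xi_j$ with $\E\|\Xi_j\|_*=o(n)$.
\item[(c)] There are random positive semidefinite matrices $E_0=0,E_1,\dots,E_J$ such that
\begin{gather*}
\frac1n\E\|E_j+v_j\Id-K_j\|_*\le C_\gamma\Lambda^{-1/2}+o(1),\\
\frac1{2n}\,\E\sum_{j=1}^J\log\frac{\det(E_{j-1}+(v_{j-1}-v_j+\gamma)\Id)}{\det(E_j+\gamma\Id)}\le R+C_\gamma\Lambda^{-1/2}+o(1).
\end{gather*}
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from Lemmas~\ref{lem:ach} and~\ref{lem:sched}. By the last assertion of Lemma~\ref{lem:sched}, both lower bounds follow once we show that $\mc R(\lambda)\le R$ in the setting above.

Let $\alpha_j(u)$ list the eigenvalues of $E_j+(\sigma^2+v_j)\Id$ in decreasing order, as a step function on $[0,1]$. Note that $\alpha_0\equiv a_0$. Define
\[
r_j=\frac12\Big(\log\frac{\alpha_{j-1}-F(\mu_j)+\gamma}{\alpha_j-F(\mu_j)+\gamma}\Big)_+ .
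\]
The discarded negative part is at most $(\alpha_j-\alpha_{j-1})_+/(2\gamma)$. Ordered eigenvalues are monotone in the matrix, and they are $1$-Lipschitz from the nuclear norm to $\ell_1$. So by Lemma~\ref{lem:main}, taking $\Lambda$, then $P$, then $n$ large gives
\[
\E\Big[\sum_j\int r_j+\frac{R+1}{\gamma}\sum_j\Big(\mu_j-\int\frac1{\alpha_j}\Big)_+\Big]\le R+\gamma .
\]
Fix a realization in which the bracket is at most $R+\gamma$. Then $(r_j)$ is a schedule of rate at most $R+\gamma$, and
\[
\int\frac1{\alpha_j}\ge\mu_j-\gamma,\qquad \alpha_j\ge(1-\theta_j)\alpha_{j-1}+\theta_j(F(\mu_j)-\gamma).
\]
Let $(a_j,\lambda_j)$ be its SE \eqref{eq:SE}, and put $d_j=\int(a_j-\alpha_j)_+$. We have $\lambda_j\ge\mu_j-\gamma-d_j/\sigma^4$, and hence $F(\lambda_{j-1})\le F(\mu_j)+C(\gamma+d_{j-1})$. Since $\theta_j\le2r_j$,
\[
d_j\le d_{j-1}+C(\gamma+d_{j-1})\int r_j,\qquad d_0=0 .
\]
Therefore $d_J\le\gamma e^{C(R+1)}$ and $\lambda_J\ge\lambda-C\gamma$. Lemma~\ref{lem:sched} gives $\mc R(\lambda-C\gamma)\le R+\gamma$ for small $\gamma$. Letting $\gamma\to0$ completes the proof. \qed

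\section{Proof of Lemma \ref{lem:main}}\label{sec:mainlem}

\subsection{Step 1: Showing that estimating $x_p$ requires estimating $w$}

Fix $P$, $p$ and $k$. Write $m=m_{p,k}$, $\hat w=\hat w_{p,k}$ and $\bar w=w-\hat w$. We prove that
\begin{equation}\label{eq:cavity}
|x_p-m|^2/N_p\ge\mmse\big(|\hat w|^2/(n\sigma^4)\big)-o_n(1).
\end{equation}
For a coordinate $i$ of block $p$, with column $\mathsf a_i$, let
\[
\rho_i=\Big\langle\mathsf a_i,y-\sum_{l\ne i}\mathsf a_lx_l\Big\rangle=|\mathsf a_i|^2x_i+\langle\mathsf a_i,w\rangle,\qquad \hat\rho_i=x_i+\langle\mathsf a_i,\hat w\rangle .
\]
The empirical law of $(x_i,m_i,\hat\rho_i,\rho_i)$ and the number $|\bar w|^2/n$ are tight. Take a subsequential limit in distribution. It consists of a random law of a vector $(X,M,\hat\rho,\rho)$ and a random $c\in[0,\sigma^2]$. Almost surely, this law has the following three properties.

\textbf{(i)} {\em $X$ has the prior law, and $\rho-X$ is $\mc N(0,\sigma^2)$ and independent of $X$.} This holds because the $\langle\mathsf a_i,w\rangle$ are i.i.d.\ $\mc N(0,|w|^2/n)$ given $(x,w)$.

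\textbf{(ii)} {\em $X-\rho-M$ is a Markov chain.} We argue as in \cite{Chat}. For bounded Lipschitz functions $\phi$ and $\chi$, let
\[
S_i=\big(\phi(x_i)-\E[\phi(x_i)\,|\,A,y,\xi_p,x_{-i}]\big)\chi(\rho_i,m_i).
\]
The conditional law here is the prior tilted by $\exp\{(\rho_i/\sigma^2+\sqrt t\,\xi_{p,i})x-(|\mathsf a_i|^2/\sigma^2+t)x^2/2\}$. The variable $S_i$ is centered under the conditioning. Changing $x_i$ with $(A,y,\xi_p)$ fixed changes $S_l$, $l\ne i$, by $O(|\langle\mathsf a_i,\mathsf a_l\rangle|)$. So $\E S_iS_l=O(n^{-1/2})$, and the average of the $S_i$ is $o_n(1)$. Since $t\to0$ and $|\mathsf a_i|\to1$, this gives (ii).

\textbf{(iii)} {\em $\rho-\hat\rho$ is $\mc N(0,c)$ and independent of $(X,M,\hat\rho)$.} We use the Gaussianity of random projections~\cite{DF}, uniformly over transcripts. Let $\tilde z$ be an independent copy of $z_p$ given $x_p$, and let $\tilde A=A_p+(\tilde z-z_p)x_p^*/|x_p|^2$, or $\tilde A=A_p$ if $x_p=0$. Its columns $\tilde{\mathsf a}_i$ are i.i.d.\ $\mc N(0,\Id/n)$ and independent of $(y,z_p,O_t)$. By \eqref{eq:pin}, $\max_i|\langle\mathsf a_i-\tilde{\mathsf a}_i,\bar w\rangle|=o_n(1)$.

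Let $\nu$ be the law of $\bar w$ given $(y,\Pi_k,U_p,O_t,\tilde z)$. By \eqref{eq:gibbs}, it depends only on $(\Pi_k,y,z_p,O_t)$. Hence, given $(y,z_p,O_t)$, it is one of $e^{O(n)}$ fixed laws. For $s\in\R$, put
\[
e_i=\exp(\mathrm is\langle\tilde{\mathsf a}_i,\bar w\rangle)-\exp(-s^2|\bar w|^2/2n),\qquad \chi_{il}=|\E_\nu\, e_i\overline{e_l}|\le4 .
\]
For a fixed $\nu$ and $i\ne l$, integrating over the two columns gives
\[
\E\chi_{il}^2=\E_{\nu\otimes\nu}\big(e^{-s^2|\bar w-\bar w'|^2/2n}-e^{-s^2(|\bar w|^2+|\bar w'|^2)/2n}\big)^2\le s^4\|\Cov\nu\|_F^2/n^2 .
\]
By \eqref{eq:pin}, we need only consider laws with $\|\Cov\nu\|_F^2\le n^{7/4}$. Over a matching of the columns, the $\chi_{il}$ are independent and bounded, with means tending to zero. Let $\bar\chi$ be their average over all pairs. Jensen's inequality over matchings gives $n^{-1}\log\E e^{bn\bar\chi}\to0$ for each fixed $b>0$. A union bound over the $e^{O(n)}$ laws now shows that $\bar\chi=o_n(1)$ for the actual $\nu$. So the average of the $e_i$, weighted by any bounded function of $(x_i,m_i,\hat\rho_i)$, has conditional second moment $o_n(1)$. This gives (iii).

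Now suppose that $0<c<\sigma^2$. Let $\varphi_v$ be the $\mc N(0,v)$ density. By (i)--(iii), for almost every $x_0$ and all Borel sets $\mc E$,
\[
\varphi_{\sigma^2}(\rho-x_0)\Pr(M\in\mc E|\rho)=\int\varphi_c(\rho-\hat\rho)\Pr(d\hat\rho,M\in\mc E\,|\,X=x_0).
\]
Fix such an $x_0$ and divide by $\varphi_{\sigma^2}(\rho-x_0)$. This gives
\[
\Pr(M\in\mc E|\rho)=\int\varphi_\kappa(\rho-s)\,\pi(ds\times\mc E),\qquad 1/\kappa=1/c-1/\sigma^2,
\]
for a nonnegative measure $\pi$. Take $\mc E=\R$. By uniqueness of Laplace transforms, the first marginal of $\pi$ is Lebesgue measure. So $M$ can be realized as a randomized function of $\rho+\mc N(0,\kappa)$, which is $X$ plus Gaussian noise of variance $\sigma^2+\kappa=\sigma^4/(\sigma^2-c)$. Hence
\[
\E(X-M)^2\ge\mmse\big((\sigma^2-c)/\sigma^4\big).
\]
For $c=0$, this bound follows from (ii). For $c=\sigma^2$, move a small part of $\rho-\hat\rho$ into $\hat\rho$ and take a limit. Together with \eqref{eq:pyth}, this proves \eqref{eq:cavity}.

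\subsection{Step 2: Showing (a) holds}

If the $z_p$ were Gaussian under \eqref{eq:gibbs}, the covariance $\Sigma$ of $w$ would satisfy $K_j\approx\Sigma(\Id+K_j/\sigma^2)$. We prove this relation for the actual posterior, after a little more conditioning.

\textbf{Conditioning.} Fix $\e\in(0,\sigma^{-2})$, $B>1$ and a large integer $Q$. Draw $h$ uniformly from $\{2^{-l}:Q<l\le2Q\}$, and put $\tau=9/(\sigma^4Ph)$. Draw $i$ uniformly from $\{0,\dots,\lfloor\e/\tau\rfloor-1\}$, and draw processors $p_1,p_2,\dots$ independently and uniformly. These choices are treated as known in all conditional laws. Let
\[
\mc B=\mc B_i=\sigma\big(\mc F_j,\,U_{p_j^*},\,U_{p_1},\dots,U_{p_i},\,(O_s)_{s\le t+i\tau}\big),\qquad\Sigma=\Cov(w|\mc B).
\]
Call the processors not listed here {\em hidden}. All but a fraction $Ch$ are hidden. Given $\mc B$, their inputs have a law of the form \eqref{eq:gibbs}, with $y$ shifted and $\sigma^{-2}$ replaced by $\sigma_1^{-2}=\sigma^{-2}+t+i\tau\le3\sigma^{-2}$.

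The vector $\hat w_{p_j^*,k_j}$ is $\mc B$-measurable. So \eqref{eq:cavity}, \eqref{eq:pyth} and uniform integrability give
\begin{equation}\label{eq:trS}
\E\big(\tfrac1n\tr\Sigma-\sigma^2+\sigma^4\mu_j\big)_+=o(1).
\end{equation}
For each $h$, telescoping over $i$ gives
\begin{equation}\label{eq:tele}
\E\big[\Phi(\Sigma)-\Phi(\Cov(w|\mc B_{i+1}))\big]\le C\tau n/\e .
\end{equation}
Linear estimation from the next increment of $O$ already lowers the trace by $\tau\tr\Sigma^2(\Id+\tau\Sigma)^{-1}$. Hence $\E\tr\Sigma^2(\Id+\tau\Sigma)^{-1}\le Cn/\e$, and for every $b>0$,
\begin{equation}\label{eq:UI}
\E\tr\big(\Sigma\,1\{\Sigma>b\}\big)\le C(b^{-1}+\tau)n/\e .
\end{equation}

\textbf{Decoupling one processor.} Let $p=p_{i+1}$, and restrict expectations to the event that $p$ is hidden. Put $s_p=w+z_p=y-\sum_{q\ne p}z_q$. Given $\mc B$, the vectors $\zeta_p$ and $s_p$ interact only through the factor $\exp(\langle\zeta_p,s_p\rangle/(\sigma_1^2\sqrt P))$. As in the Hubbard--Stratonovich transformation, we cancel this factor by observing
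\[
H_+=H+\sqrt{h'}\,s_p,\qquad H=\sqrt h\,\zeta_p+G,\qquad h'=\frac1{\sigma_1^4Ph}\le\tau .
\]
Then $\zeta_p$ and $s_p$ are independent given $(\mc B,H_+)$. Let
\[
\Delta=\E[s_p|\mc B,H_+]-\E[s_p|\mc B],\qquad\Sigma_+=\Cov(s_p|\mc B,H_+).
\]
In law, $H_+$ is a noisy function of $U_p$ and the next increment of $O$. Also $\E|s_p-w|^2\le Cn/P$. Thus \eqref{eq:tele}, \eqref{eq:UI} and Lemma~\ref{lem:stab} give, for each $h$,
\begin{equation}\label{eq:Delta}
\E|\Delta|^2\le\frac{Cn}{\e Ph},\qquad\E\|\Sigma_+-\Sigma\|_*=o(n).
\end{equation}

Apply Lemma~\ref{lem:lin} to $\zeta_p-\E[\zeta_p|\mc G_{p,j}]$, with $\mc G=\mc G_{p,j}$ and $\mc S=\sigma(\mc F_j,U_{-p},(O_s)_{s\le t+\e})$. This $\mc S$ does not depend on $h$. By \eqref{eq:weak} and the Gaussian capacity bound, $I(\zeta_p;\mc S|\mc G)\le Cn/P$. Let $f_h$ and $\Gamma_h$ be as in that lemma.

Let $M$ be a $\mc B$-measurable matrix, not depending on $p$, with $\|M\|\le1$ and $\|M\Sigma\|\le B$. We use the conditional independence, and then the facts that $\E[\Delta|\mc B]=0$ and that $\Delta$ is determined by $(\mc S,H)$. They give
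\[
\E\tr\big(M\Cov(s_p,\zeta_p|\mc B)\big)=\E\langle\zeta_p,M\Delta\rangle=\E\langle f_h,M\Delta\rangle .
\]
Multiply by $\sqrt P$ and replace $f_h$ by $\sqrt h\,\Gamma_hG$. By Lemma~\ref{lem:lin}(a), \eqref{eq:Delta} and the Cauchy--Schwarz inequality, the error is at most $C_\Lambda n/\sqrt{\e Q}$. The Jacobian of $\Delta$ with respect to $G$ is $\sqrt{h'}\,\Sigma_+$. Gaussian integration by parts therefore yields
\[
\E\big[\sqrt{Ph}\,\langle\Gamma_hG,M\Delta\rangle\big]=\E\big[\sigma_1^{-2}\tr(M\Sigma_+\Gamma_h)\big].
\]
Since $\|\Gamma_h\|\le1/h$, replacing $\Sigma_+$ by $\Sigma$ costs $o(n)$. By Lemma~\ref{lem:lin}(b) and \eqref{eq:stab}, replacing $\Gamma_h$ by $K_{p,j}$ then costs at most $C_\Lambda B2^{-Q}n+o(n)$.

\textbf{Summing over processors.} Because $\sum_pz_p=y-w$,
\[
\frac1P\sum_p\sqrt P\,\Cov(s_p,\zeta_p|\mc B)=-\Sigma+\frac1P\sum_p\Cov(\zeta_p|\mc B).
\]
Processors that are not hidden contribute nothing here, and they contribute at most $C\Lambda2^{-Q}$ to $K_j$ in operator norm. Using \eqref{eq:stab} once more, we obtain
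\[
\frac1n\Big|\E\tr M\big(K_j-\Sigma(\Id+K_j/\sigma_1^2)\big)\Big|\le\e_Q+o(1),\qquad\e_Q=C_\Lambda\big(B2^{-Q}+(\e Q)^{-1/2}\big).
\]
Let $\tilde K=K_j(\Id+K_j/\sigma_1^2)^{-1}\preceq\sigma^2\Id$, and choose
\[
M=1\{\tr\tilde K>\tr\Sigma\}\,(\Id+K_j/\sigma_1^2)^{-1}\,1\{\Sigma\le B\}.
\]
The projector $1\{\Sigma>B\}$ has expected rank at most $\sigma^2n/B$. Hence
\[
\tfrac1n\E(\tr\tilde K-\tr\Sigma)_+\le\sigma^4/B+\e_Q+o(1).
\]
Moreover, $\tilde K$ is within $\sigma^4(t+\e)$ of $\sigma^2\Id-\sigma^4(\sigma^2\Id+K_j)^{-1}$ in operator norm. Combine this with \eqref{eq:trS}, and let $Q\to\infty$, then $B\to\infty$ and $\e\to0$. This proves (a).

\subsection{Step 3: Showing (b) holds}

Conditional covariances decrease in expectation. We show that their fluctuations cancel in the average over processors.

Fix $B>1$ and a set $S$ of $r$ processors. Let $\mc D$ be generated by $y$, the inputs outside $S$, and the observations $(\zeta_p-\zeta_q)/(\sigma\sqrt P)+G_{pq}$ for $p<q$ in $S$. These observations cancel the cross terms in \eqref{eq:gibbs}. So the $U_p$, $p\in S$, are independent given $\mc D$ and the first $l$ messages of the augmented protocol, for every $l$. Let $\Gamma_p(l)$ be the covariance of $\zeta_p$ under this conditioning. It changes only when $p$ speaks.

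The function $g(x)=x/(1+x/B)$ is operator monotone and operator concave. Hence $V_p(l)=g(\Gamma_p(l))$ is a matrix supermartingale with $0\preceq V_p\preceq B\Id$. Write its Doob decomposition as $V_p=V_p(0)+M_p-D_p$, with $D_p$ increasing. In each step, the increments $dM_p$ and $dD_p$ satisfy
\[
\E\|V_p(l+1)\|_F^2\ge\E\|V_p(l)\|_F^2-2B\,\E\tr dD_p+\E\|dM_p\|_F^2 .
\]
Since $\E\tr D_p\le Bn$, summing gives $\E\|M_p\|_F^2\le3B^2n$. Only one of the martingales $M_p$ moves at a time, so they are orthogonal. Let $l_j$ be the stopping time at which round $j$ ends, with $l_0=0$. Then
\begin{equation}\label{eq:mono}
\frac1r\sum_{p\in S}V_p(l_j)\preceq\frac1r\sum_{p\in S}V_p(l_{j-1})+\Xi,\qquad\E\|\Xi\|_*\le Bn\sqrt{3/r}.
\end{equation}

For $j\ge1$, \eqref{eq:weak} and the capacity bound give $I(\zeta_p;\mc D,\mc F_j|\mc G_{p,j})\le Crn/P$. So $\E\|\Gamma_p(l_j)-K_{p,j}\|_*=o(n)$ by \eqref{eq:stab}. For $j=0$, the law of $\zeta_p$ is within $o(\sqrt n)$ of $\mc N(0,v_0\Id)$ in Wasserstein distance, and $I(\zeta_p;\mc D)\le Crn/P$. So $\E\|\Gamma_p(0)-v_0\Id\|_*=o(n)$ by Lemma~\ref{lem:transport}(a,b).

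The function $x-g(x)$ is $1$-Lipschitz and lies in $[0,x^2/B]$. It follows that $\E\|V_p(l_j)-\Gamma_p(l_j)\|_*\le C_\Lambda n/B+o(n)$ for all $j\ge0$. Now average \eqref{eq:mono} over all sets $S$, and let $r\to\infty$ and then $B\to\infty$. This proves (b).

\subsection{Step 4: Showing (c) holds}

Extend the estimates by $m_{p,-1}=0$ and $m_{p,\infty}=x_p$, and let $\Pi_{-1}$ be empty. Round each $m_{p,k}$ entrywise to a vector $\tilde m_{p,k}$ on the grid $P^{-1}\mathbb Z$. Each rounded vector has entropy at most $Cn(\log P)/P$. The list $\mathbf m_p$ of all of them has entropy at most $Cn(\log P)^2/P$.

\textbf{The matrix looks fresh in directions that its owner does not yet know.} Fix $k<k'$. Let $g=\tilde m_{p,k'}-\tilde m_{p,k}$ and $Z_{k,k'}=\sqrt P A_pg$. We use the distance $\mathsf d$ of Lemma~\ref{lem:transport}(a), with $s^2=P|g|^2/n$. We claim that, for large $n$,
\begin{equation}\label{eq:fresh}
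\mathsf d(Z_{k,k'}\,|\,y,\Pi_k,\tilde m_{p,k},A_p\tilde m_{p,k},g)^2\le Cn(\log P)/P .
\end{equation}
For $k=-1$, this follows from $I(A_p;y,g)\le Cn(\log P)/P$ and Talagrand's inequality.

For $k\ge0$, draw $P^2$ copies $g^l$ of $g$ that are independent given $(y,\Pi_k,A_p,\xi_p)$. Let $e^l$ be the unit vector obtained from $g^l$ by Gram--Schmidt on $\tilde m_{p,k},g^1,g^2,\dots$, choosing any new orthogonal direction in degenerate cases. We have
\[
I\big(A_p;\,y,\Pi_k,\tilde m_{p,k},(g^l)_l\big)\le CnP\log P .
\]
The left side is the expected relative entropy of the conditional law of $A_p$ with respect to its Gaussian prior. Under the prior, the images of orthogonal directions are independent. So, on average over $l$, the law of $\sqrt nA_pe^l$ given these variables and $A_p\tilde m_{p,k}$ has expected relative entropy at most $Cn(\log P)/P$ with respect to $\mc N(0,\Id)$.

Before rounding, $g^l$ is conditionally centered, and its conditional covariance is at most that of $x_p$. By \eqref{eq:pin}, the projection of $g^l$ on the earlier vectors has mean square at most $C_Pn^{3/4}+Cn/P^3$. The same bound holds for $g^l-|g^l|e^l$. Talagrand's inequality and the standard tail bound on $\|A_p\|$ now give \eqref{eq:fresh}, since dropping the other copies from the conditioning can only decrease $\mathsf d$.

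\textbf{Passing to the random checkpoints.} Fix $0\le j\le J$ and put $k=k_j-1$. Let $k'=\infty$, or $k'=k_{j+1}-1$ if $j<J$, with $Z_{k,k}=0$. Define $X_{p,j}=\sqrt PA_p\tilde m_{p,k}$ and $\mc A=\sigma(y,\omega,\Pi_k)$. Add $(\omega,\mathbf m_p)$ to the conditioning in \eqref{eq:fresh} by Lemma~\ref{lem:transport}(a), and sum over the $O(\log^2P)$ possible values of $(k,k')$. This gives
\[
\mathsf d(Z_{k,k'}|\mc A,\mathbf m_p,X_{p,j})^2=o(n).
\]
Summing \eqref{eq:weak} over the possible values of $k$ likewise gives $I(U_p;U_{-p}|\mc A)=o(n)$. Beyond $\mc A$, the field $\mc F_j$ contains at most one piece of the transcript and $JP$ messages $T_{q,l}$. By the chain rule,
\begin{equation}\label{eq:sum}
\sum_pI(U_p;\mc F_j|\mc A)\le I(U;\mc F_j|\mc A)+\sum_pI(U_p;U_{-p}|\mc A)\le nP\big(CJ/\Lambda+o(1)\big).
\end{equation}
Since $\mathbf m_p$ has entropy $o(n)$, another use of Lemma~\ref{lem:transport}(a) gives
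\begin{equation}\label{eq:fresh2}
\frac1P\sum_p\mathsf d(Z_{k,k'}|\mc F_j,\mc A,\mathbf m_p,X_{p,j})^2\le C_\gamma n/\Lambda+o(n).
\end{equation}

Let $\hat v_{p,j}=P|\tilde m_{p,\infty}-\tilde m_{p,k_j-1}|^2/n$. The next three statements hold up to errors that are $o(1)$ in mean. By the definition of $k_j$, we have $\hat v_{p,j}\ge v_j$. Also $\hat v_{p,0}=v_0$. By \eqref{eq:pin}, the variance $s^2$ attached to $Z_{k_j-1,k_{j+1}-1}$ is $\hat v_{p,j}-\hat v_{p,j+1}$. Define
\[
Y_{p,0}=0,\qquad Y_{p,j}=X_{p,j}+(\hat v_{p,j}-v_j)_+^{1/2}G_{p,j}\quad(j\ge1),
\]
and write $Y^{(v)}=Y+\sqrt v\,G$. Then \eqref{eq:fresh2} shows that, conditionally on $\mc F_j$,
\begin{equation}\label{eq:close}
\zeta_p\approx Y_{p,j}^{(v_j)}\qquad\text{and, for }j<J,\qquad Y_{p,j+1}\approx Y_{p,j}^{(v_j-v_{j+1})}.
\end{equation}
Here $\approx$ means that the expected squared Wasserstein distance between the conditional laws, averaged over $p$, is at most $C_\gamma n/\Lambda+o(n)$. Put $E_{p,j}=\Cov(Y_{p,j}|\mc F_j)$ and $E_j=P^{-1}\sum_pE_{p,j}$. The first bound in (c) follows from \eqref{eq:close}, Lemma~\ref{lem:transport}(b) and \eqref{eq:stab}.

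\textbf{Counting nats.} We now follow the entropy recursion of sequential rate--distortion theory~\cite{TSM}. Each $Y_{p,j}$ is a noisy function of $(U_p,\mathbf m_p,\omega)$. Hence
\[
I(U_p;\mc F_J|y)+o(n)\ge\sum_{j=1}^JI(Y_{p,j}^{(\gamma)};\mc F_j|\mc F_{j-1})=\sum_{j=1}^J\big[\mathsf h(Y_{p,j}^{(\gamma)}|\mc F_{j-1})-\mathsf h(Y_{p,j}^{(\gamma)}|\mc F_j)\big].
\]
By \eqref{eq:close} and Lemma~\ref{lem:transport}(c), up to an error whose average over $p$ is at most $C_\gamma n/\sqrt\Lambda+o(n)$, the right side equals
\[
\mathsf h(Y_{p,0}^{(\gamma)})-\mathsf h(Y_{p,J}^{(\gamma)}|\mc F_J)+\sum_{j=0}^{J-1}\big[\mathsf h(Y_{p,j}^{(\gamma+v_j-v_{j+1})}|\mc F_j)-\mathsf h(Y_{p,j}^{(\gamma)}|\mc F_j)\big].
\]
By the maximum entropy property of the Gaussian law and Lemma~\ref{lem:transport}(d), this is at least
\[
\frac12\E\Big[-\log\det(\Id+E_{p,J}/\gamma)+\sum_{j=0}^{J-1}\log\det\big(\Id+(v_j-v_{j+1})(E_{p,j}+\gamma\Id)^{-1}\big)\Big].
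\]
Each term is the trace of a convex function of one matrix. The average over $p$ is therefore at least the same expression with $E_j$ in place of $E_{p,j}$. That expression is $n$ times the left side of the second bound in (c). On the other hand, as in \eqref{eq:sum},
\[
\sum_pI(U_p;\mc F_J|y)\le I(U;\mc F_J|y)+Cn\le nP\big(R+CJ/\Lambda+o(1)\big).
\]
This proves (c). \qed

\appendix
\section{Conditional Covariance Lemmas}

\begin{applem}\label{lem:stab}
Let $\E|Y|^2\le Cn$ and $\mc G\subseteq\mc G'$. Put $K=\Cov(Y|\mc G)$, $K'=\Cov(Y|\mc G')$ and $d=\E[\Phi(K)-\Phi(K')]$. Then $\E|\E[Y|\mc G']-\E[Y|\mc G]|^2\le d$, and for every $b>0$,
\[
\E\|K'-K\|_*\le4(1+b)\big(d+\sqrt{nd}\big)+C\big(n\,\E\tr(K1\{K>b\})\big)^{1/2}.
\]
\end{applem}
\begin{proof}
Let $s_i>-1$ be the eigenvalues of $(\Id+K)^{-1/2}(K'-K)(\Id+K)^{-1/2}$. Since $\E[K'|\mc G]\preceq K$, we have $\E\sum_is_i\le0$. Hence
\[
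d\ge\E\tr(K-K')+\E\sum_i\big(s_i-\log(1+s_i)\big),
\]
which gives the first claim. As $s-\log(1+s)\ge\min(s^2,|s|)/4$, it also gives $\E\sum_i|s_i|\le4(d+\sqrt{nd})$. Let $\mathsf P=1\{K\le b\}$. Then $\|\mathsf P(K'-K)\mathsf P\|_*\le(1+b)\sum_i|s_i|$. Moreover, $\|K'-\mathsf PK'\mathsf P\|_*\le2(\tr K'\cdot\tr\mathsf P^\perp K')^{1/2}$, and likewise for $K$. Finally, $\E\tr\mathsf P^\perp K'\le\E\tr\mathsf P^\perp K$.
\end{proof}

Call $\zeta$ {\em $\Lambda$-sub-Gaussian} if $\log\E e^{\langle s,\zeta-\E\zeta\rangle}\le\Lambda|s|^2/2$ for all $s\in\R^n$.

\begin{applem}\label{lem:reg}
If $\E|\zeta|^2<\infty$, there is a channel from $\zeta$ to a variable $T$ such that:
\begin{enumerate}
\item[(a)] $I(\zeta;T)\le\E|\zeta|^2/\Lambda$;
\item[(b)] $\E[\Phi(\Cov(\zeta|T))-\Phi(\Cov(\zeta|T,S))]\le2\Lambda I(\zeta;S|T)$ for every variable $S$;
\item[(c)] $\zeta$ is almost surely $\Lambda$-sub-Gaussian given $T$.
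\end{enumerate}
\end{applem}
\begin{proof}
Let $T$ minimize $\E\Phi(\Cov(\zeta|T))+2\Lambda I(\zeta;T)$. To see that a minimizer exists, identify $T$ with the posterior law of $\zeta$. The laws on Wasserstein space with a given barycenter form a compact set~\cite{BBP}, on which the first term is continuous and the second is lower semicontinuous. By measurable selection, the minimizer can be chosen measurably in the law of $\zeta$. Comparing $T$ with a constant gives (a), and comparing it with $(T,S)$ gives (b).

Let $f$ be a bounded density with respect to the law of $\zeta$ given $T$, and let $\Delta_f$ be the shift in the mean that it causes. On any chosen $T$-measurable event, let $S=1$ with probability $\e f(\zeta)$, and let $S=0$ otherwise. As $\e\to0$, part (b) and Lemma~\ref{lem:stab} give $|\Delta_f|^2\le2\Lambda\E[f\log f|T]$ almost surely. Take $f\propto e^{\langle s,\zeta\rangle}1\{|\zeta|\le b\}$, with $s$ and $b$ rational. Then
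\[
\log\E\big[e^{\langle s,\zeta-\E[\zeta|T]\rangle}1\{|\zeta|\le b\}\,\big|\,T\big]=\langle s,\Delta_f\rangle-\E[f\log f|T]\le\Lambda|s|^2/2 .
\]
Letting $b\to\infty$ gives (c).
\end{proof}

The next lemma says that, at most small signal-to-noise ratios, the posterior mean of a sub-Gaussian vector is nearly linear in the noise.

\begin{applem}\label{lem:lin}
Let $\zeta\in\R^n$ be centered and $\Lambda$-sub-Gaussian given $\mc G$. Let $2^Q\ge4\Lambda$, and let $\mc S\supseteq\mc G$ satisfy $I(\zeta;\mc S|\mc G)\le2^{-4Q}n$. For $h\in\{2^{-l}:Q<l\le2Q\}$, put $H=\sqrt h\,\zeta+G$ and $f_h=\E[\zeta|\mc S,H]$. There are $(\zeta,\mc S)$-measurable matrices $0\preceq\Gamma_h\preceq h^{-1}\Id$ such that:
\begin{enumerate}
\item[(a)] $\sum_hh^{-1}\E|f_h-\sqrt h\,\Gamma_hG|^2\le C_\Lambda n$;
\item[(b)] $\E\|\Cov(\zeta|\mc B)-\E[\Gamma_h|\mc B]\|_*\le C_\Lambda hn$ whenever $\mc G\subseteq\mc B\subseteq\mc S$.
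\end{enumerate}
\end{applem}
\begin{proof}
By the Donsker--Varadhan formula, every $\mc H\supseteq\mc G$ satisfies
\begin{equation}\label{eq:T1}
\E|\E[\zeta|\mc H]|^2\le2\Lambda I(\zeta;\mc H|\mc G).
\end{equation}
So $V(h):=\E|f_h|^2\le C_\Lambda hn$, also for $h=2^{-Q}$. Given $(\zeta,\mc S)$, expand $f_h$ in Hermite polynomials of $G$:
\[
f_h=f^{(0)}+\sqrt h\,\Gamma G+f^{(2)},\qquad\Gamma=\E[\Cov(\zeta|\mc S,H)\,|\,\zeta,\mc S]\succeq0 .
\]
Here $f^{(0)}$ has degree zero, and $f^{(2)}$ collects the degrees two and higher. Orthogonality gives $\E\|\Gamma\|_F^2\le C_\Lambda n$. Let $\mathsf P=1\{\Gamma>1/h\}$ and $\Gamma_h=\Gamma\mathsf P^\perp$. Then $\E\tr\mathsf P\le C_\Lambda h^2n$ and $\E\tr\Gamma\mathsf P\le C_\Lambda hn$. The matrix in (b) equals $\Cov(f_h|\mc B)+\E[\Gamma\mathsf P|\mc B]$, which proves (b).

We next bound $f^{(0)}$ and $\Gamma\mathsf P$. Given $(\zeta,\mc S)$, let $G'$ be a standard Gaussian vector, jointly Gaussian with $G$, with cross-covariance $\mathsf P/2$. Let $H'=\sqrt h\,\zeta+G'$, and draw $\zeta'$ from the posterior of $\zeta$ given $(\mc S,H')$. In an eigenbasis of $\mathsf P$, every Hermite term contributes nonnegatively to $\E\langle f_h(\mc S,H),f_h(\mc S,H')\rangle=\E\langle f_h,\zeta'\rangle$. Applying \eqref{eq:T1} to $\zeta'$, we get
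\begin{equation}\label{eq:two}
\E|f^{(0)}|^2+\frac h2\E\|\Gamma\mathsf P\|_F^2\le\E\langle f_h,\zeta'\rangle\le\Big(2\Lambda V(h)\big[I(\zeta;\mc S|\mc G)+I(H;H'|\mc S)\big]\Big)^{1/2}.
\end{equation}

Given $\mc G$, compare the law of $(\zeta,\mc S,G,G')$ with the product of its four marginals. The expected relative entropy is
\[
\kappa=I(\zeta;\mc S|\mc G)+\tfrac12\log\tfrac43\,\E\tr\mathsf P\le C_\Lambda h^2n .
\]
Let $\varrho$ be the density of $(H,H')$ under the product law, relative to $\mc N(0,\Id_{2n})$. For a copy $\tilde\zeta$ of $\zeta$ that is independent given $\mc G$,
\[
\int\varrho^2\,d\mc N(0,\Id_{2n})=\E[e^{2h\langle\zeta,\tilde\zeta\rangle}|\mc G]\le(1-4\Lambda^2h^2)^{-n/2}.
\]
The information $I(H;H'|\mc S)$ is at most the expected relative entropy of the law of $(H,H')$ given $\mc S$ with respect to $\mc N(0,\Id_{2n})$. By data processing and the Donsker--Varadhan formula,
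\[
I(H;H'|\mc S)\le\kappa+\E\log\varrho(H,H')\le2\kappa-\tfrac n2\log(1-4\Lambda^2h^2)\le C_\Lambda h^2n .
\]
So the left side of \eqref{eq:two} is at most $C_\Lambda h^{3/2}n$.

It remains to bound $f^{(2)}$. Write $H=(\tilde H+G'')/\sqrt2$ with $\tilde H=\sqrt{2h}\,\zeta+\tilde G$, and let $\Psi$ be the average of $f_h$ over $G''$. This averaging multiplies the Hermite terms of degree $l$ by $2^{-l/2}$, and $\E\langle\zeta,\Psi\rangle=V(h)$. Using $2\Psi$ as an estimator of $\zeta$ from $(\mc S,\tilde H)$ gives
\[
V(2h)\ge4V(h)-4\E|\Psi|^2\ge2V(h)-2\E|f^{(0)}|^2+\E|f^{(2)}|^2 .
\]
Together with \eqref{eq:two}, this yields
\[
\frac1h\E|f_h-\sqrt h\,\Gamma_hG|^2\le2\Big(\frac{V(2h)}{2h}-\frac{V(h)}h\Big)+C_\Lambda\sqrt h\,n .
\]
The sum over $h$ telescopes, which proves (a).
\end{proof}

\section{Transport and Entropy Inequalities}

Talagrand's inequality~\cite{Tal} states that $W_2^2(\nu,\mc N(0,\Id))$ is at most twice the relative entropy of $\nu$ with respect to $\mc N(0,\Id)$.

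\begin{applem}\label{lem:transport}
Let $Y,Y'\in\R^n$ be square integrable, and let $v>0$.
\begin{enumerate}
\item[(a)] For a $\mc G$-measurable $s\in[0,C]$, define $\mathsf d(Y|\mc G)^2=\E W_2^2(\mathrm{Law}(Y|\mc G),\mc N(0,s^2\Id))$. If $\mc G\subseteq\mc G'$, then $\mathsf d(Y|\mc G)\le\mathsf d(Y|\mc G')\le\mathsf d(Y|\mc G)+C\sqrt{2I(Y;\mc G'|\mc G)}$.
\item[(b)] $\|\Cov Y-\Cov Y'\|_*\le\|Y-Y'\|_2(\|Y\|_2+\|Y'\|_2)$.
\item[(c)] $|\mathsf h(Y+\sqrt vG)-\mathsf h(Y'+\sqrt vG)|\le\sqrt{n/v}\,\|Y-Y'\|_2$ (compare \cite{PW}).
\item[(d)] \cite{DC} If $\mathsf h(Y)$ is finite, then $\mathsf h(Y+\sqrt vG)-\mathsf h(Y)\ge\frac12\log\det(\Id+v(\Cov Y)^{-1})$.
\end{enumerate}
\end{applem}
\begin{proof}
The first inequality in (a) is the convexity of $W_2^2$. For the second, couple $Y$ optimally to a Gaussian vector given $\mc G$, independently of $\mc G'$ given $(Y,\mc G)$. That vector shares at most $I(Y;\mc G'|\mc G)$ nats with $\mc G'$, and Talagrand's inequality applies to it. Part (b) follows from the Cauchy--Schwarz inequality. For (c), differentiate the entropy along the segment from $Y$ to $Y'$. The derivative is minus the expected inner product of $Y'-Y$ with the score, and the Fisher information is at most $n/v$. Part (d) states that Gaussian noise is the worst additive noise for a Gaussian input.
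\end{proof}

\end{document}
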